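# The Exact Order of the Feedback Bias in the Independent Metropolis-Hastings Sampler with Learned Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows can serve as proposals in the independent Metropolis-Hastings sampler, and they are often trained on the chain that they drive. This feedback biases the chain. The ergodicity theory of Brofos et al. (2022) controls the bias by assuming that the ratio of the target density to the proposal density is bounded, which fails whenever the flow has lighter tails than the target. In this work we remove that assumption and determine the worst-case order of the bias. If the ratio is at most a function $W$ and the log-density of the proposal moves by at most $\gamma$ per step, the long-run bias is of order $\gamma\,\mathbb E_\pi W$ for arbitrary adaptations. It falls to $\mathbb E_\pi\log(1+\gamma W)$ when updates do not lower the likelihood of the current state. Both expressions are cases of one finite-time bound, for which we prove a matching lower bound. Consequently, such likelihood training gives an ergodic sampler under a uniform form of finiteness of the forward Kullback-Leibler divergence, without any assumption that the parameters converge.

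## 1 INTRODUCTION

Markov chain Monte Carlo (MCMC) methods need tuning, and adaptive methods carry out the tuning while they sample. Every kernel that is used leaves the target invariant. The adaptive process need not do so, because the choice of kernel is correlated with the state to which it is applied. We call the resulting error the *feedback bias*.

The independent Metropolis-Hastings sampler is especially exposed to this effect. With target density $\pi$ and proposal density $q$, it remains at a state $x$ of large weight $w(x)=\pi(x)/q(x)$ for about $w(x)$ steps. If the proposal is modified during this wait, the wait can become far longer.

Brofos et al. (2022) gave an ergodicity theory for this sampler when the proposal is a normalizing flow trained on the states of the chain. They require that adaptation diminishes and that $\sup_x w(x)$ is bounded in probability along the training path. The second requirement is severe. No affine flow with a Gaussian base satisfies it for a Student $t$ target, and for a Gaussian target it fails as soon as one variance is underestimated. We therefore ask how large the feedback bias is when the weights are unbounded, and how it depends on the way that the flow is trained.

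Suppose that the weights are at most $W(x)$ and that $\log q(x)$ moves by at most $\delta(x)\ge 1/n$ per step. Suppose also that the weight of a state can grow by at most a factor $\kappa(x)$ while the chain waits there. We show that the error at time $n$ is governed by

$$
\mathbb E_\pi\left[\kappa\log\left(1+\frac{\delta\,\min(W,n)}{\kappa}\right)\right].
$$

Arbitrary adaptations correspond to $\kappa=W$, and the expression is then linear in the weight. Updates that do not lower the likelihood of the current state correspond to $\kappa=1$, and the expression is then logarithmic. In the latter case the uniform bound on $\log w$ can be replaced by a bound on a mean, of the same kind as the training loss.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the upper and lower bounds and derives ergodicity, a strong law, and rates. Section 5 applies the results to specific training rules and exhibits a Gaussian family in which the direction of training decides whether the sampler converges. The proofs are in the appendices.

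## 2 PRELIMINARIES

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite reference measure. The target $\Pi$ has density $\pi$ and support $S=\{\pi>0\}$. Each parameter $\theta\in\mathcal Y$ determines a proposal $Q_\theta$ with a positive density $q_\theta$, jointly measurable in $\theta$ and $x$. The weight is $w_\theta=\pi/q_\theta$. We write $\Pi(f)=\int f\,d\Pi$, $\Pi(f;A)=\int_A f\,d\Pi$, and $\wedge,\vee$ for minimum and maximum. The total variation norm is $\|\nu\|_{\rm TV}=\sup_{|f|\le1}|\nu(f)|$, and $\mathcal L(X)$ is the law of $X$. All functions are assumed measurable.

### 2.1 Independent Metropolis-Hastings

From $x\in S$, the sampler draws $Y\sim Q_\theta$ and moves to $Y$ with probability $1\wedge (w_\theta(Y)/w_\theta(x))$. In terms of $u=q_\theta/\pi$ on $S$, its kernel is

$$
K_uh(x)=h(x)+\int\big(u(x)\wedge u(y)\big)\big(h(y)-h(x)\big)\,\Pi(dy). \tag{1}
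$$

We use (1) to define an operator for every positive $u\in L^1(\Pi)$.

### 2.2 Adaptive Samplers

**Definition 2.1.** An *adaptive sampler* is an $S\times\mathcal Y$-valued process $(X_k,\Theta_k)_{k\ge0}$ adapted to a filtration $(\mathcal F_k)$. Given $\mathcal F_k$, a proposal $Y_k\sim Q_{\Theta_k}$ is accepted or rejected as above, which produces $X_{k+1}$. The proposal and the decision are $\mathcal F_{k+1}$-measurable. The sampler is *ergodic* if $\|\mathcal L(X_n)-\Pi\|_{\rm TV}\to0$.

Thus $\Theta_{k+1}$ may depend on $X_{k+1}$, on the entire past, and on other chains run in parallel. We abbreviate $Q_{\Theta_k},q_{\Theta_k},w_{\Theta_k}$ to $Q_k,q_k,w_k$.

The *holding time* $T_k$ is zero if $Y_k$ is rejected. Otherwise it is the least $t\ge1$ for which $Y_{k+t}$ is accepted. Hence $X_{k+t}=Y_k$ for $1\le t\le T_k$.

**Definition 2.2.** The sampler has *envelope* $W:\mathcal X\to[1,\infty)$, *speed* $\delta:\mathcal X\to(0,1]$, and *trapping factor* $\kappa:\mathcal X\to[1,\infty)$ if, almost surely, for all $k$ and $x$,

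$$
w_k(x)\le W(x), \tag{2}
$$

$$
1\wedge|\log q_{k+1}(x)-\log q_k(x)|\le\delta(x), \tag{3}
$$

$$
w_{k+t}(Y_k)\le\kappa(Y_k)\,\big(1\vee w_k(Y_k)\big)\qquad(1\le t\le T_k). \tag{4}
$$

Given (2), every adaptation has trapping factor $W$. We call the $k$th update *monotone* if

$$
q_{k+1}(X_{k+1})\ge q_k(X_{k+1}).
$$

If all updates are monotone, the trapping factor is $1$.

## 3 RELATED WORK

Training a proposal on the output of its own chain was advocated by Naesseth et al. (2020) and, for flows, by Gabrié et al. (2022). The closest theoretical work is that of Brofos et al. (2022), who verify the containment condition of Roberts and Rosenthal (2007) through bounded weights. Bounded weights are equivalent to geometric ergodicity of the fixed sampler (Mengersen and Tweedie, 1996). They also underlie the analysis of score ascent by Kim et al. (2022), and the bounds of Hofstadler and Rudolf (2026) for flows on compact spaces. Holden et al. (2009) treat adaptations that exclude the current state. Those preserve stationarity, so the bias studied here does not arise for them. Fixed samplers with unbounded weights are analyzed by Deligiannidis et al. (2024).

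General results for adaptive MCMC are available under geometric drift conditions (Andrieu and Moulines, 2006; Andrieu and Atchadé, 2007; Fort et al., 2011) and under subgeometric ones (Atchadé and Fort, 2010; Bai et al., 2011; Brown and Rosenthal, 2024). Simultaneous drift conditions and step-size bounds do not see the direction of the updates, and Example 5 shows that hypotheses of this kind cannot yield our Corollary 4.4(i). The lower bounds of Brown and Rosenthal (2024) measure slow exploration of the tails, whereas ours measures the error created by adaptation. Andrieu et al. (2015) use the form of the update to prove stability of controlled chains. Chotard (2026) proves ergodicity under the assumption that the states and the parameters are bounded in probability; we derive the necessary control of the states from the training rule.

Our proofs use three known ideas. The first is comparison with a frozen kernel, as in Roberts and Rosenthal (2007). The second is that the holding time of a state compensates for the rarity with which it is proposed; see Douc and Robert (2011). The third is the formula of Smith and Tierney (1996) for the powers of the kernel.

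## 4 ANALYTICAL APPARATUS

We first fix the speed of adaptation and bound the bias at a finite time. We then let the speed decrease.

### 4.1 The Size of the Feedback Bias

**Theorem 4.1.** *Let $n\ge1$. Suppose that an adaptive sampler has envelope $W$, speed $\delta\ge1/n$, and trapping factor $\kappa$, and that $H=\Pi(\log W)<\infty$. Put $W_n=W\wedge n$ and*

$$
\varepsilon=\Pi\left[\kappa\log\left(1+\frac{\delta W_n}{\kappa}\right)\right],\qquad
\rho=\sum_{t=1}^n\sup_\theta Q_\theta\big(\delta e^{-t/\kappa}\big).
$$

*Let $p$ be the probability that the first $\lfloor n/2\rfloor$ proposals are all rejected. Then*

$$
\|\mathcal L(X_n)-\Pi\|_{\rm TV}\le C\,(\varepsilon+\rho+p),
$$

*where $C$ depends only on $H$. Moreover $p\le\mathbb E\exp\{-e^{-H}\lfloor n/2\rfloor/W(X_0)\}$.*

Appendices A to C contain the proof. The term $p$ accounts for the starting point. The term $\rho$ measures the speed on the states that the flow proposes; for constant $\kappa$ it is at most $\kappa\sup_\theta Q_\theta(\delta)$. The next theorem shows that $\varepsilon$ cannot be improved, for any joint distribution of $W\ge2$ and $\kappa\le W$.

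**Theorem 4.2.** *Let $(\mathcal X',\Pi')$ be a standard Borel probability space carrying functions $W\ge2$ and $1\le\kappa\le W$. Let $\Pi$ be the product of $\Pi'$ and the uniform law on $[0,1]$, and regard $W,\kappa$ as functions on $\mathcal X'\times[0,1]$. For every $\gamma\in(0,1/2]$ and $n\ge1/\gamma$ there is an adaptive sampler with envelope $W$, speed $\gamma$, and trapping factor $\kappa$ such that*

$$
\|\mathcal L(X_n)-\Pi\|_{\rm TV}\ge c\,(1\wedge\varepsilon),
$$

*where $c>0$ is an absolute constant. This sampler satisfies $q_\theta\le2\pi$ for all $\theta$ and $w_k(X_0)\le1$ for all $k$.*

The construction is in Appendix D. For every sampler with these last two properties, $\rho\le2\gamma\,\Pi(\kappa\wedge n)$ and $p=O(1/n)$, and both are $O(\varepsilon)$. The worst-case error over this class is therefore of exact order $1\wedge\varepsilon$, with constants depending only on $H$. The table gives the order of $\varepsilon$ in the two extreme cases.

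| Adaptation | General $W$ | $\Pi(W>t)\asymp t^{-s}$, $0<s<1$ |
|---|---|---|
| Arbitrary ($\kappa=W$) | $\gamma\,\Pi(W_n)$ | $\gamma\, n^{1-s}$ |
| Monotone ($\kappa=1$) | $\Pi[\log(1+\gamma W_n)]$ | $\gamma^s$ |

In particular, the worst-case error as $n\to\infty$ vanishes with $\gamma$ if and only if $\Pi[\kappa\log(1+W/\kappa)]<\infty$. For arbitrary adaptations this is $\Pi(W)<\infty$, a uniform version of finite $\chi^2$ divergence. For monotone adaptations it is $\Pi(\log W)<\infty$, a uniform version of finite forward Kullback-Leibler (KL) divergence.

### 4.2 Diminishing Adaptations

Diminishing adaptation is usually expressed through the distance $\sup_x\|K(x,\cdot)-K'(x,\cdot)\|_{\rm TV}$, which is unsuitable for unbounded weights. Take $\Pi=N(0,1)$ and $Q_\theta=N(\theta,1)$. At $\theta=0$ the kernel equals $\Pi$. For every $\theta>0$ the rejection probability tends to one as $x\to-\infty$, so the distance between the two kernels is $2$. Hence the continuity asserted in Theorem 4.3 of Brofos et al. (2022) fails as stated. We measure adaptation in parameter space instead.

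Let $d$ be a measurable metric on $\mathcal Y$, and put $d_k=d(\Theta_{k+1},\Theta_k)$. We call the family *regular* if there are functions $\delta_\gamma:\mathcal X\to[0,1]$ such that

$$
1\wedge|\log q_\theta-\log q_{\theta'}|\le\delta_\gamma\ \text{ whenever } d(\theta,\theta')\le\gamma,
\qquad
\lim_{\gamma\to0}\Big[\Pi(\delta_\gamma)+\sup_\theta Q_\theta(\delta_\gamma)\Big]=0.
$$

**Theorem 4.3.** *Suppose that the family is regular and that the sampler has envelope $W$ and trapping factor $\kappa$, with*

$$
\Pi[\kappa\log(1+W/\kappa)]+\sum_{t\ge1}\sup_\theta Q_\theta(e^{-t/\kappa})<\infty. \tag{5}
$$

*For constant $\kappa$, this is the condition $\Pi(\log W)<\infty$.*

*(a) If $d_k\to0$ in probability, the sampler is ergodic.*

*(b) If $n^{-1}\sum_{k<n}(1\wedge d_k)\to0$ almost surely, then $n^{-1}\sum_{k<n}f(X_k)\to\Pi(f)$ almost surely for every bounded $f$.*

*(c) Let $\kappa$ be constant and $X_0$ fixed. Suppose that $\delta_\gamma\le\gamma G$, where $G\ge1$ and $\sup_\theta Q_\theta(G)<\infty$. Suppose also that $d_k\le\gamma_k$ for a nonincreasing deterministic sequence $\gamma_k\in[1/k,1]$, $k\ge1$. Then*

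$$
\|\mathcal L(X_n)-\Pi\|_{\rm TV}=O\Big(\Pi\big[\log(1+\gamma_{\lfloor n/2\rfloor}GW)\big]\Big).
$$

For instance, if $\gamma_k=k^{-a}$ and $\Pi[(GW)^s]<\infty$, with $a,s\in(0,1]$, the error is $O(n^{-as})$. For flows, the hypotheses take the following form.

**Corollary 4.4.** *Let $\mathcal Y\subset\mathbb R^m$ be compact, let $q_\theta(x)$ be continuous in $\theta$, and put $W=1\vee\max_\theta w_\theta$. Fix $(X_0,\Theta_0)$. In each of the following cases the sampler is ergodic and obeys the strong law for bounded functions.*

*(i) $\Pi(\log W)<\infty$ and, almost surely, $|\Theta_{k+1}-\Theta_k|\to0$ and all but finitely many updates are monotone.*

*(ii) $\Theta_k$ converges almost surely, $\Pi(\log^2W)<\infty$, and $|\log q_\theta-\log q_{\theta'}|\le G\,|\theta-\theta'|$, where $\Pi(e^{sG})+\sup_\theta Q_\theta(e^{sG})<\infty$ for some $s>0$.*

*The same holds for $\mathcal Y=\mathbb R^m$ if the conditions on the family hold on every closed ball and $\sup_k|\Theta_k|<\infty$ almost surely. The last condition is automatic in case (ii).*

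Both results are proved in Appendix E. Neither case requires any kernel in the family to be geometrically ergodic.

## 5 EXAMPLES

In Examples 1 to 3, $\mathcal Y\subset\mathbb R^m$ is compact and convex and $\log q_\theta(x)$ is twice continuously differentiable in $\theta$. A function $G(x)\ge1$ bounds the norms of its first two derivatives on $\mathcal Y$. We assume that $\sup_\theta Q_\theta(G^r)<\infty$ for all $r$, that $\Pi(G)<\infty$, and that $\mathrm{KL}(\Pi\|Q_\theta)<\infty$ for one $\theta$.

These assumptions give $\Pi(\log W)<\infty$. Since every state after the first acceptance is an earlier proposal, the Borel-Cantelli lemma also gives

$$
\max_{i\le k+1}G(X_i)=o(k^a)\quad\text{almost surely, for every }a>0. \tag{6}
$$

### 5.1 Gradient Training

**Example 1.** Take a projected gradient step at the current state, in the manner of Naesseth et al. (2020):

$$
\Theta_{k+1}=\mathrm{Proj}_{\mathcal Y}\big(\Theta_k+\gamma_k\nabla_\theta\log q_{\Theta_k}(X_{k+1})\big),\qquad \gamma_k=(k+1)^{-a},\quad a>0.
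$$

By (6), the steps tend to zero and eventually $\gamma_k\le1/G(X_{k+1})$. A projected gradient step with such a learning rate does not decrease its objective, so it is monotone. Corollary 4.4(i) applies for every $a>0$.

**Example 2.** The pseudo-likelihood algorithm of Brofos et al. (2022) evaluates the gradient at a uniformly chosen past state, so its updates need not be monotone. If its parameters converge almost surely and the moment conditions of Corollary 4.4(ii) hold, it is ergodic without modification.

One extra check removes these further hypotheses. Use the projection and learning rates of Example 1, and discard any update that would bring the proposal density of the current state below half of its value when that state was proposed. The check needs no evaluation of $\pi$. It gives $\kappa=2$, and the steps tend to zero by (6), so Theorem 4.3(a) and (b) apply.

### 5.2 Affine Flows and Unbounded Families

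**Example 3.** Let $\mathcal Y$ be a compact convex set of natural parameters of nondegenerate Gaussians. Let $\Theta_k$ maximize $L_k(\theta)=\sum_{i\le k}\log q_\theta(X_i)$ over $\mathcal Y$. For some $\alpha>0$, $L_k$ is $\alpha(k+1)$-strongly concave. Adding the optimality inequalities for $L_k$ and $L_{k+1}$, as in the follow-the-leader argument of online learning, gives

$$
\log q_{k+1}(X_{k+1})-\log q_k(X_{k+1})\ge\tfrac12\alpha(k+1)|\Theta_{k+1}-\Theta_k|^2.
$$

Every update is therefore monotone, and its length is $O(G(X_{k+1})/k)$, which tends to zero by (6). Here $G(x)=O(1+|x|^2)$. The sampler is thus ergodic for every target with bounded density and finite variance. This includes Student $t$ targets with more than two degrees of freedom, for which $\Pi(w_\theta^s)=\infty$ for all $\theta$ and all $s>0$.

**Example 4.** Mix an arbitrary family of flows, in a fixed proportion $\beta>0$, with a fixed proposal $Q_*$ satisfying $\mathrm{KL}(\Pi\|Q_*)<\infty$. This is a defensive mixture (Hesterberg, 1995), and $W=1\vee(\pi/(\beta q_*))$ has $\Pi(\log W)<\infty$. Attempt an update of any size when an independent coin with success probability $\alpha_k\to0$ succeeds, and retain it only if it is monotone. Theorem 4.3(a) and (b) apply with the discrete metric. Neither $\mathcal X$ nor $\mathcal Y$ has to be compact.

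### 5.3 A Failure of Ergodicity

**Example 5.** Let $\Pi=N(0,1)$, $Q_\theta=N(0,1/\theta)$, $\mathcal Y=[5,7]$, and $\gamma_k=(k+1)^{-2/3}$. By Corollary 4.4(i), every monotone rule with steps at most $\gamma_k$ is ergodic. Now set $\Theta_{k+1}=\Theta_k+\gamma_k$ if $|X_{k+1}|>2$ and $\Theta_{k+1}=\Theta_k-\gamma_k$ otherwise, projecting onto $[5,7]$. Appendix F shows that $X_n$ does not converge to $\Pi$, even weakly.

## 6 CONCLUSION

We have determined the worst-case order of the bias caused by training an independent proposal on its own chain. Its dependence on the weights is linear for arbitrary adaptations and logarithmic for monotone ones, and the logarithm is what permits an ergodicity theory under a KL condition.

Some limitations remain. Our envelope must hold along the whole path, whereas Brofos et al. (2022) allow their constant bound to hold only in probability. We have not treated mixtures with local moves. For heavy-tailed targets, our result for the pseudo-likelihood algorithm uses the check of Example 2, and we do not know whether it can be omitted.

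## A Proofs Concerning Holding Times

On $S$, put $u_k=1/w_k$ and $v_k=1\wedge u_k$. The probability of an acceptance at step $k$ from the state $x$ is $\Pi(u_k\wedge u_k(x))$. Let $b\in(0,1]$ be any constant such that

$$
\Pi(u_k\wedge s)\ge b\,(s\wedge1)\qquad\text{for all }k\text{ and }s\ge0. \tag{7}
$$

Since $u_k\wedge s\ge(s\wedge1)/W$, Jensen's inequality allows $b=e^{-H}$. This already proves the bound on $p$ in Theorem 4.1.

In Appendices A to C, the constants implied by $\lesssim$ depend only on $b$. So does $c\in(0,1]$, which may decrease from line to line. We often use $ze^{-cz}\lesssim e^{-cz/2}$.

Write $\Phi=\kappa\log(1+\delta W_n/\kappa)$, so that $\varepsilon=\Pi(\Phi)$. We need two elementary bounds, both also valid for $n=\infty$:

$$
\sum_{t=1}^n\Big(\delta\wedge\frac\kappa t\Big)e^{-ct/W}\lesssim\Phi,
\qquad
\sum_{t=1}^n\sup_\theta Q_\theta(\delta e^{-ct/\kappa})\lesssim\rho. \tag{8}
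$$

For the first, bound the sum by an integral and cut the range into intervals of length $W$. The result is $\lesssim\int_0^{W_n}(\delta\wedge\kappa/t)\,dt\le2\int_0^{W_n}\delta(1+\delta t/\kappa)^{-1}dt=2\Phi$. For the second, use $e^{-ct/\kappa}\le e\cdot e^{-\lceil ct\rceil/\kappa}$, and note that each value of $\lceil ct\rceil$ occurs at most $1+1/c$ times.

**Lemma A.1.** *Let $g\ge0$ be an $\mathcal F_k$-measurable random function and let $t\ge1$. Then*

$$
\mathbb E[g(Y_k);T_k\ge t\mid\mathcal F_k]\lesssim\int_S g\,\exp\Big\{-c\Big[\frac tW+\frac{tv_k}\kappa+v_k\Big(t\wedge\frac1\delta\Big)\Big]\Big\}\,dQ_k.
$$

*Proof.* Suppose that $Y_k=y$ is accepted, and evaluate all functions at $y$. On $\{T_k\ge i\}$ with $i\ge1$, conditions (2) to (4) give

$$
v_{k+i}\ge\ell_i:=\max\big\{1/W,\ v_k/\kappa,\ e^{-1}v_k\mathbf 1\{i\delta<1\}\big\}.
$$

Each $\ell_i$ is $\mathcal F_{k+1}$-measurable. By (7) and successive conditioning, the next $t-1$ proposals are all rejected with probability at most $\exp(-b\sum_{i=1}^{t-1}\ell_i)$. The three entries of the maximum have sums at least $t/W-1$, $tv_k/\kappa-1$, and $e^{-1}v_k(t\wedge1/\delta)-1$. Bound the maximum below by the average, and integrate over $y$. ∎

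Let $D=S\cap\{\delta W<1\}$ and $D^c=S\setminus D$. Put $\widetilde W=W$ on $D$ and $\widetilde W=e$ on $D^c$. We have $\log(1+\delta W_n)\le\Phi\le\delta W_n$ and $\delta\ge1/n$. Therefore

$$
\delta W\log2\le\Phi<1\ \text{ on }D,\qquad \Phi\ge\log2\ \text{ on }D^c,\qquad \widetilde W/n\lesssim1\wedge\Phi\ \text{ on }S. \tag{9}
$$

If some proposal has been accepted before time $l$, there is a unique $t\in\{1,\dots,l\}$ with $T_{l-t}\ge t$, and $X_l=Y_{l-t}$. In that case we call $X_l$

- *heavy* if $u_{l-t}(X_l)\le1$;
- *fresh* if $u_{l-t}(X_l)>1$ and $t\,\delta(X_l)<1$;
- *stale* if $u_{l-t}(X_l)>1$ and $t\,\delta(X_l)\ge1$.

By (3), a fresh state satisfies $u_{l-1}(X_l)\wedge u_l(X_l)\ge1/e$.

**Lemma A.2.** *For $l\le n$ and deterministic $g\ge0$,*

$$
\mathbb E[g(X_l);\text{heavy}]\lesssim\Pi\big(g\,(1+\Phi)\big),\qquad
\mathbb E[\delta(X_l);\text{fresh}]+\mathbb E[\widetilde W(X_l)^2;\text{stale}]\lesssim\rho.
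$$

*Proof.* On $\{u_k\le1\}$ we have $dQ_k=v_k\,d\Pi$. By Lemma A.1, the first claim follows from the pathwise bound

$$
\sum_{t=1}^l v_{l-t}\exp\Big\{-c\Big[\frac tW+\frac{tv_{l-t}}\kappa+v_{l-t}\Big(t\wedge\frac1\delta\Big)\Big]\Big\}\lesssim1+\Phi.
$$

If $t\delta<1$, then $v_{l-t}/v_l\in[1/e,e]$ by (3). These terms sum to at most $\sum_{t\ge1}ev_le^{-ctv_l/e}\lesssim1$. If $t\delta\ge1$, use $ve^{-cv/\delta}\lesssim\delta$ and $ve^{-ctv/\kappa}\lesssim\kappa/t$. These terms sum to $\lesssim\Phi$ by (8).

On $\{u_k>1\}$ we have $v_k=1$. Lemma A.1 bounds the fresh contribution of age $t$ by a multiple of $\sup_\theta Q_\theta(\delta e^{-ct/\kappa})$. It bounds the stale contribution by a multiple of $\sup_\theta Q_\theta(\widetilde W^2e^{-c/\delta}e^{-ct/\kappa};S)$. Since $\widetilde W\le e/\delta$, we have $\widetilde W^2e^{-c/\delta}\lesssim\delta$. Now apply (8). ∎

## B Proofs Concerning Frozen Kernels

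Let $\mathcal U$ be the set of positive functions $u$ on $S$ that satisfy (7) and $\Pi(u)\le1+1/e$. Fix $f$ with $|f|\le1$ and $\Pi(f)=0$, and put $h_j^u=K_u^jf$. The symmetry in (1) gives $\Pi(h^u_j)=0$.

**Lemma B.1.** *Let $u,u'\in\mathcal U$ and $j\ge0$, and put $v=1\wedge u\wedge u'$. Then*

$$
|h^u_j(x)-h^u_j(y)|\le4\exp\{-bj\,(1\wedge u(x)\wedge u(y))\}, \tag{10}
$$

$$
|h^u_j(x)-h^{u'}_j(x)|\lesssim\Big(1\wedge\Big|\log\frac{u(x)}{u'(x)}\Big|\Big)e^{-cjv(x)}+\Pi\big(j\,|u-u'|\,e^{-cjv}\big). \tag{11}
$$

*Proof.* The case $j=0$ is immediate, so let $j\ge1$. Define

$$
r(s)=1-\Pi(u\wedge s),\qquad \nu(s)=\Pi(u>s),\qquad N_j(s)=\int_0^sj\,r(t)^{j-1}dt.
$$

Then $dr/ds=-\nu$ almost everywhere and $\nu(s)\le1\wedge(2/s)$. Since $-1/e\le r(s)\le1-b(s\wedge1)$, we also have $|r(s)|\le e^{-b(s\wedge1)}$.

*The powers of the kernel.* The formula of Smith and Tierney (1996) is

$$
K_u^j(x,dy)=r(u(x))^j\,\mathbf 1\{x\in dy\}+N_j(u(x)\wedge u(y))\,\Pi(dy).
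$$

We verify it because $\Pi(u)$ may exceed one here. It holds for $j=1$. With $s=u(x)$ and $z=u(y)$, the induction step is

$$
r(s)^j(s\wedge z)+N_j(s\wedge z)\,r(z)+\Pi\big(N_j(s\wedge u)(u\wedge z)\big)=N_{j+1}(s\wedge z).
$$

Both sides are Lipschitz in $z$ and vanish at $z=0$. For almost every $z<s$, the three terms on the left have derivatives

$$
r(s)^j,\qquad jr(z)^j-N_j(z)\nu(z),\qquad N_j(z)\nu(z)+r(z)^j-r(s)^j,
$$

which sum to $(j+1)r(z)^j$. For $z>s$ the derivatives are $0$, $-N_j(s)\nu(z)$, and $N_j(s)\nu(z)$. This proves the formula.

Put $F(t)=\Pi(f;u>t)$, so that $|F|\le\nu$. The formula gives $h_j^u(x)=M^u(u(x))$, where, for fixed $x$,

$$
M^u(s)=r(s)^jf(x)+\int_0^sj\,r(t)^{j-1}F(t)\,dt.
$$

The substitution $z=r(t)$ shows that

$$
\int_s^\infty j|r|^{j-1}\nu\,dt\le|r(s)|^j+|r(\infty)|^j\le2e^{-bj(s\wedge1)}. \tag{12}
$$

Inequality (10) follows.

*Changing the argument of $M^u$.* We have $|dM^u/ds|\le2j|r|^{j-1}\nu$. Since $s\nu(s)\le2(s\wedge1)$, it follows that $s\,|dM^u/ds|\lesssim e^{-cj(s\wedge1)}$. Together with (12), this bounds $|M^u(u(x))-M^u(u'(x))|$ by a multiple of the first term of (11).

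*Changing the function $u$.* Let $\hat r,\hat F$ be the quantities associated with $u'$. Put $z=u\wedge u'$ and $\Delta=|u-u'|$. Then

$$
|r(t)-\hat r(t)|\le\Pi(\Delta;z<t),\qquad |F(t)-\hat F(t)|\le\Pi(z\le t<z+\Delta).
$$

For every $s$, the difference $|M^u(s)-M^{u'}(s)|$ is at most

$$
|r(s)^j-\hat r(s)^j|+\int_0^\infty j|\hat r|^{j-1}|F-\hat F|\,dt+\int_0^\infty j\,|r^{j-1}-\hat r^{j-1}|\,\nu\,dt.
$$

By the mean value theorem and Fubini's theorem, the first two terms are $\lesssim\Pi(j\Delta e^{-bjv})$, and the third is

$$
\lesssim\Pi\Big(j^2\Delta\int_z^\infty e^{-bj(t\wedge1)}\nu(t)\,dt\Big)
\le\Pi\Big(j^2\Delta\Big[\frac{e^{-bjv}}{bj}+2e^{-bj}\Big]\Big)\lesssim\Pi(j\Delta e^{-cjv}).
$$

This proves (11). ∎

## C Proofs Concerning the Upper Bound

*Proof of Theorem 4.1.* We may assume $\rho\le1$. It suffices to bound $|\mathbb Ef(X_n)|$ for $f$ as in Appendix B.

We compare the sampler with kernels in which the states of $D^c$ cannot have large weight. Define

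$$
\tilde u_l=u_l\ \text{ on }D,\qquad \tilde u_l=u_l\vee e^{-1}\ \text{ on }D^c.
$$

Then $\tilde u_l\in\mathcal U$ and $\tilde u_l\ge1/\widetilde W$. Put $Z_l=h_{n-l}^{\tilde u_l}(X_l)$, so that $Z_n=f(X_n)$.

Let $n_0=\lfloor n/2\rfloor$, and let $A\in\mathcal F_{n_0}$ be the event that one of the first $n_0$ proposals is accepted. On $A$, each $X_l$ with $l\ge n_0$ is heavy, fresh, or stale. Telescoping and conditioning on $\mathcal F_l$ give

$$
|\mathbb Ef(X_n)|\le p+\mathbb E[|Z_{n_0}|;A]+\sum_{l=n_0}^{n-1}\mathbb E[I_l+J_l;A], \tag{13}
$$

where, with $j=n-l-1$,

$$
I_l=\big|h_j^{\tilde u_{l+1}}-h_j^{\tilde u_l}\big|(X_{l+1}),\qquad
J_l=\big|(K_{u_l}-K_{\tilde u_l})h_j^{\tilde u_l}\big|(X_l).
$$

By (9) and Lemma A.2, the heavy states in $D$ have density $\lesssim1$ with respect to $\Pi$, and the heavy states in $D^c$ have probability $\lesssim\varepsilon$. Also $\Pi(D^c)+\Pi(\delta W;D)+1/n\lesssim\varepsilon$.

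*The initial term.* Integrating (10) over $y$ gives

$$
|Z_{n_0}|\lesssim\frac1{n\,(1\wedge\tilde u_{n_0}(X_{n_0}))}+\Pi(\widetilde W/n).
$$

The second term is $\lesssim\varepsilon$ by (9). The first is at most $\widetilde W(X_{n_0})/n$, and at most $e/n$ at a fresh state. Heavy states thus contribute $\lesssim\Pi((1\wedge\Phi)(1+\Phi))\le2\varepsilon$, fresh states $\lesssim\varepsilon$, and stale states $\lesssim\rho$.

*The terms $I_l$.* Apply (11) with $v=1\wedge\tilde u_l\wedge\tilde u_{l+1}$. Its first term is at most $(\delta e^{-cjv})(X_{l+1})$. Up to constants, the contributions to its expectation on $A$ are:

- $\Pi(\delta e^{-cj/W};D)$ from heavy states in $D$;
- $\varepsilon e^{-cj}$ from heavy states in $D^c$, where $v\ge1/e$;
- $\rho e^{-cj}$ from fresh states, where again $v\ge1/e$;
- $\rho/(j+1)^2$ from stale states, because $e^{-cjv}\lesssim\widetilde W^2/(j+1)^2$.

For the second term of (11), split the integral according to the size of $v$. The set $\{v<1/e\}$ lies in $D$, where $\delta<1$, so $|\tilde u_l-\tilde u_{l+1}|\le2\delta v$ on it. Its contribution is $\lesssim\Pi(\delta e^{-cj/W};D)$. The set $\{v\ge1/e\}$ contributes $\lesssim\rho e^{-cj}$, because

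$$
\Pi(|\tilde u_l-\tilde u_{l+1}|)\le\|Q_l-Q_{l+1}\|_{\rm TV}=2Q_l\big((1-q_{l+1}/q_l)^+\big)\le2Q_l(\delta)\le2e\rho.
$$

Summing over $j$ gives

$$
\sum_l\mathbb E[I_l;A]\lesssim\Pi(\delta W;D)+\varepsilon+\rho\lesssim\varepsilon+\rho.
$$

*The terms $J_l$.* Let $B=\{\tilde u_l\ne u_l\}\subset D^c$. The rates $\tilde u_l(x)\wedge\tilde u_l(y)$ and $u_l(x)\wedge u_l(y)$ agree unless $x$ or $y$ lies in $B$. In that case their difference is at most $\tilde u_l(x)\wedge\tilde u_l(y)\le1/e$. Put $\psi=(1\wedge\tilde u_l)e^{-bj(1\wedge\tilde u_l)}$. By (1) and (10),

$$
J_l\lesssim\mathbf 1_B(X_l)\,\psi(X_l)+\mathbf 1_B(X_l)\,\Pi(\psi)+\Pi(B)\,\psi(X_l)+\Pi(\psi;B). \tag{14}
$$

Everywhere on $S$,

$$
\psi\lesssim g_j:=\frac{e^{-cj/\widetilde W}}{j+1}\lesssim\frac{\widetilde W}{(j+1)^2}.
$$

On $D^c$ and at fresh states, $\psi\le e^{-cj}$. Lemma A.2 and $\rho\le1$ therefore give

$$
\mathbb E[\psi(X_l);A]\lesssim\Pi(g_j)+(j+1)^{-2}.
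$$

A fresh state does not lie in $B$, so $\Pr(X_l\in B,\,A)\lesssim\varepsilon+\rho$. Substituting these bounds into (14),

$$
\mathbb E[J_l;A]\lesssim(\varepsilon+\rho)\big(\Pi(g_j)+(j+1)^{-2}\big).
$$

Finally, $\sum_j\Pi(g_j)\lesssim\Pi(1+\log\widetilde W)\le2+H$. Inserting the three estimates into (13), with $b=e^{-H}$, proves the theorem. ∎

## D Proofs Concerning the Lower Bound

*Proof of Theorem 4.2.* All constants in this proof are absolute. Take $\Pi$ as the reference measure. For a number $\lambda\le1/4$ chosen below, let

$$
\mathcal X^+=\mathcal X'\times[0,\lambda),\qquad \mathcal X^-=\mathcal X'\times[\lambda,2\lambda),
$$

and let $\mathcal X^0$ be the remainder of the space. Start the chain in $\mathcal X^0$. The sampler will enter $\mathcal X^+$ and $\mathcal X^-$ at the same rate, but leave $\mathcal X^-$ sooner.

*Construction.* For $t\ge1$ put

$$
\sigma_t=\frac1W\vee\Big(\gamma\wedge\frac\kappa t\Big)\le\frac12,
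$$

and let $\sigma_t=\sigma_1$ for $t\le0$. Note that $|\log\sigma_{t+1}-\log\sigma_t|\le\gamma$. At unvisited points of $\mathcal X^\pm$, set $u_k=\sigma_{n-k}$. On $\mathcal X^0$, let $u_k$ be the normalizing value

$$
\beta_k=\frac{1-2\lambda\Pi'(\sigma_{n-k})}{1-2\lambda}\in[1,2].
$$

Then $|\log\beta_{k+1}-\log\beta_k|\le|\beta_{k+1}-\beta_k|\le\gamma$.

When a point $y\in\mathcal X^\pm$ is accepted at step $k=n-t$, set $u_{k+i}(y)=u_i^\pm$ for all $i\ge1$, where

$$
u_i^+=\max\{1/W,\ \sigma_t/\kappa,\ \sigma_te^{-\gamma i}\},\qquad u_i^-=\sigma_t\,(2\wedge e^{\gamma i}),
$$

with all functions evaluated at $y$. Almost surely no point is proposed twice. The parameter consists of the time and the list of these points with their acceptance times. Conditions (2) to (4) hold, $q_\theta\le2\pi$, and $w_k(X_0)\le1$.

The altered points form a null set, so $a_k(s)=\Pi(u_k\wedge s)$ is deterministic. It satisfies $a_k(s)\le s$ and has slope at least $1/2$ on $[0,1]$. Hence (7) holds with $b=1/2$. Every state in $\mathcal X^\pm$ is heavy, so Lemma A.2 gives

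$$
\Pr(X_k\notin\mathcal X^0)\le C_0\lambda(1+\varepsilon)\qquad(k\le n)
$$

for an absolute $C_0\ge1$. Choose $\lambda=1/(4C_0(1+\varepsilon))$, so that $\Pr(X_k\in\mathcal X^0)\ge1/2$.

*The bias.* Let $s_t^\pm=\prod_{i=1}^{t-1}\big(1-a_{n-t+i}(u_i^\pm)\big)$. This is the probability that a point of $\mathcal X^\pm$ accepted at step $n-t$ is still occupied at time $n$. It is a function on $\mathcal X'$, and $s_t^+\ge s_t^-$. From $\mathcal X^0$, the chain enters each of $\mathcal X^\pm$ at that step with density $\sigma_t$. From any other state the two entrance densities are also equal. Decomposing according to the last acceptance gives

$$
\Pr(X_n\in\mathcal X^+)-\Pr(X_n\in\mathcal X^-)\ge\frac\lambda2\,\Pi'(\Sigma),\qquad \Sigma=\sum_{t=1}^n\sigma_t(s_t^+-s_t^-). \tag{15}
$$

Let $N=\lfloor W_n\rfloor\ge2$ and $2\le t\le N$. If $\sigma_t=1/W$, then $\sum_{i=1}^{t-1}u_i^+\le1$. Otherwise $\sigma_t\le\gamma\wedge(\kappa/t)$, and each of the three entries defining $u_i^+$ sums to at most $1$. In both cases $s_t^+\ge e^{-6}$, since $1-z\ge e^{-2z}$ on $[0,1/2]$. Moreover $u_i^--u_i^+\ge\sigma_t(1\wedge\gamma i)$, so

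$$
\frac{s_t^-}{s_t^+}\le\exp\Big\{-\frac{\sigma_t}2\sum_{i=1}^{t-1}(1\wedge\gamma i)\Big\}\le\exp\Big\{-\frac{\sigma_t\,t\,(1\wedge\gamma t)}8\Big\}.
$$

Consequently,

$$
\Sigma\gtrsim\sum_{t=2}^N\sigma_t\min\{1,\ \sigma_t\,t\,(1\wedge\gamma t)\}.
$$

If $\gamma W\le2$, then $N\ge W/4$. Using $\sigma_t\ge1/W$, we obtain

$$
\Sigma\gtrsim\sum_{t=2}^N\gamma t^2/W^2\gtrsim\gamma W\ge\Phi.
$$

If $\gamma W>2$, then $N\ge\lfloor1/\gamma\rfloor$, and each term with $t\ge2\vee(1/(2\gamma))$ is at least $(\gamma\wedge\kappa/t)/4$. The omitted indices make up at most half of the indices $t\le1/\gamma$, on which $\gamma\wedge\kappa/t=\gamma$. Hence

$$
\Sigma\gtrsim\sum_{t=1}^N\Big(\gamma\wedge\frac\kappa t\Big)\gtrsim\int_0^{W_n}\frac{\gamma\,dt}{1+\gamma t/\kappa}=\Phi.
$$

Since $\Pi(\mathcal X^+)=\Pi(\mathcal X^-)$, (15) shows that the total variation distance is $\gtrsim\lambda\varepsilon\gtrsim1\wedge\varepsilon$. ∎

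## E Proofs Concerning Ergodicity

We use the following *freezing* device. Given an $\mathcal F_{k+1}$-measurable test for each update, discard the first update that fails, and continue forever with the last retained parameter and fresh randomness. The result is an adaptive sampler. It inherits (2) and (4), its steps are no larger than the original steps, and it agrees with the original sampler until a test fails.

Condition (3) is vacuous for $\delta\equiv1$. Lemma A.1, split according to whether $u_k\le1$, therefore gives, for every $k$,

$$
\Pr(T_k\ge t\mid\mathcal F_k)\le\tau(t):=1\wedge C\Big[\Pi\Big(\Big(1\wedge\frac\kappa t\Big)e^{-ct/W}\Big)+\sup_\theta Q_\theta(e^{-ct/\kappa})\Big]. \tag{16}
$$

Under (5), the sequence $\tau$ is summable by (8). Let $T^*$ be an integer-valued variable with $\Pr(T^*\ge t)=\tau(t)$ for $t\ge1$, so that $\mathbb ET^*<\infty$.

**Lemma E.1.** *Under (5), for each $L$, almost surely,*

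$$
\limsup_n\frac1n\sum_{k<n}T_k\mathbf 1\{T_k>L\}\le2\,\mathbb E[T^*;T^*>L].
$$

*Proof.* Fix $n$ and put $g(t)=(t\wedge n)\mathbf 1\{t>L\}$. Define

$$
S_j=\sum_{k<j}g(T_k),\qquad S_j'=\sum_{k<j}g\big(T_k\wedge(j-k)\big).
$$

Then $S_j'$ is $\mathcal F_j$-measurable and $S_j'\le S_j$, with equality if $T_j>0$. Let $\Psi\ge0$ be convex and nondecreasing, and take $T^*$ independent of the sampler. By (16) and then convexity,

$$
\begin{aligned}
\mathbb E[\Psi(S_{j+1})-\Psi(S_j)]&=\mathbb E[\Psi(S_j'+g(T_j))-\Psi(S_j')]\\
&\le\mathbb E[\Psi(S_j'+g(T^*))-\Psi(S_j')]\\
&\le\mathbb E[\Psi(S_j+g(T^*))-\Psi(S_j)].
\end{aligned}
$$

The function $s\mapsto\mathbb E\Psi(s+g(T^*))$ is again convex and nondecreasing. By induction, $\mathbb E\Psi(S_n)$ is at most the corresponding expectation for a sum of $n$ independent copies of $g(T^*)$.

Put $m=\mathbb E[T^*;T^*>L]$ and take $\Psi(s)=((s-nm)^+)^2$. For $\eta>0$,

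$$
\Pr\Big(\sum_{k<n}T_k\mathbf 1\{T_k>L\}>n(m+\eta)\Big)\le n\tau(n)+\frac{\mathbb E[(T^*\wedge n)^2]}{n\eta^2}.
$$

The right side is summable along $n=2^i$ because $\mathbb ET^*<\infty$. The Borel-Cantelli lemma and monotonicity of the sums complete the proof. ∎

*Proof of Theorem 4.3.* Condition (5) implies $H<\infty$. Fix $L\ge1$ and $\gamma>0$. Let $R_k$ be the event that $Y_k,\dots,Y_{k+L-1}$ are all rejected. Let $V_k$ be the event that $d_i>\gamma$ for some $k\le i<k+2L$.

Restart the sampler at time $k$ and freeze it at the first step longer than $\gamma$. Apply Theorem 4.1 with horizon $2L$ and speed $\delta_\gamma\vee(1/(2L))$, conditionally on an arbitrary event of $\mathcal F_k$. For $|f|\le1$ this gives

$$
\big|\mathbb E[f(X_{k+2L})\mid\mathcal F_k]-\Pi(f)\big|\le C\,e(L,\gamma)+C\Pr(R_k\cup V_k\mid\mathcal F_k), \tag{17}
$$

where

$$
e(L,\gamma)=2L\Big[\Pi(\delta_\gamma)+\sup_\theta Q_\theta(\delta_\gamma)\Big]+\Pi\Big(1\wedge\frac W{2L}\Big)+\frac1{2L}\sum_{t\ge1}\sup_\theta Q_\theta(e^{-t/\kappa}).
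$$

This quantity tends to zero when first $\gamma\to0$ and then $L\to\infty$.

(a) Decomposing $R_k$ according to the last acceptance gives

$$
\Pr(R_k)\le\sum_{t=L+1}^{k+L}\tau(t)+\mathbb E\,e^{-b(k+L)/W(X_0)}. \tag{18}
$$

Also $\Pr(V_k)\to0$. Take expectations in (17), then the supremum over $f$, and let $k\to\infty$, $\gamma\to0$, and $L\to\infty$ in that order.

(b) If $\zeta_k$ is uniformly bounded and $\mathcal F_{k+2L}$-measurable, then $n^{-1}\sum_{k<n}(\zeta_k-\mathbb E[\zeta_k\mid\mathcal F_k])\to0$ almost surely. This follows from the martingale strong law on each residue class modulo $2L$. Applying it to both sides of (17) gives

$$
\limsup_n\Big|\frac1n\sum_{k<n}f(X_k)-\Pi(f)\Big|\le C\,e(L,\gamma)+C\limsup_n\frac1n\sum_{k<n}(\mathbf 1_{R_k}+\mathbf 1_{V_k}).
$$

The average of $\mathbf 1_{V_k}$ tends to zero by hypothesis. The sum $\sum_{k<n}\mathbf 1_{R_k}$ is at most $\sum_{k<n}T_k\mathbf 1\{T_k>L\}$ plus the time of the first acceptance, which is finite. Apply Lemma E.1, and let $\gamma\to0$ and then $L\to\infty$ along sequences.

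(c) Put $k=\lfloor n/2\rfloor\ge1$ and $\Lambda=\Pi[\log(1+\gamma_kGW)]$. Restart at time $k$, and apply Theorem 4.1 with horizon $n-k$ and speed $1\wedge\gamma_kG$. Then $\varepsilon\le\kappa\Lambda$ and $\rho=O(\gamma_k)=O(\Lambda)$. By (16) and (18) with $L=\lfloor(n-k)/2\rfloor$,

$$
p=O\big(\Pi(e^{-cn/W})+1/n\big)=O\big(\Pi(1\wedge W/n)\big)=O(\Lambda).\qquad∎
$$

*Proof of Corollary 4.4.* Let $\delta_\gamma(x)$ be the modulus of continuity of $\theta\mapsto\log q_\theta(x)$, truncated at $1$. It decreases to zero pointwise. By Scheffé's lemma $Q_\theta(\delta_\gamma)$ is continuous in $\theta$, so by Dini's theorem it tends to zero uniformly. The family is therefore regular.

In case (i), restart at time $N$ and freeze at the first update that is not monotone. Theorem 4.3 applies to the resulting sampler with $\kappa=1$.

In case (ii), restart at time $N$ and freeze at the first update that leaves the closed ball of radius $s/4$ about $\Theta_N$. Then (4) holds with $\kappa=e^{sG/2}$. The first term of (5) is finite by the Cauchy-Schwarz inequality. The second is finite because $e^{-t/\kappa}\le\kappa^2/t^2$. So Theorem 4.3 applies again.

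In both cases the probability that freezing ever occurs tends to zero as $N\to\infty$, so the conclusions pass to the original sampler. For $\mathcal Y=\mathbb R^m$, first freeze at the exit from a large ball containing $\Theta_0$, and then let its radius tend to infinity. ∎

## F Proofs Concerning the Gaussian Counterexample

In Example 5, suppose that $X_n$ converges weakly to $\Pi$. Then $\Pr(|X_k|>2)\le1/20$ for large $k$. The update rule gives

$$
\frac{\Theta_{k+1}-\Theta_k}{\gamma_k}\le-1+2\cdot\mathbf 1\{|X_{k+1}|>2\}+\mathbf 1\{\Theta_k<5+\gamma_k\}.
$$

By summation by parts, the sum of the left side over $n\le k<2n$ has absolute value $O(n^{2/3})$. Hence the events $E_k=\{\Theta_k<5+\gamma_k,\ |X_k|\le2\}$ satisfy $\sum_{k=n}^{2n-1}\Pr(E_k)\ge n/2$ for large $n$.

Put $z=\sqrt{(3/8)\log n}$, with $n$ so large that $z>2$. On $E_k$, the proposal falls in $[z,z+1/z]$ with conditional probability at least $c\,n^{-15/16}/z$. It is then accepted, because the weight increases with $|x|$.

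At such a point $y$, the probability of an acceptance is at most $1/w_\theta(y)=\sqrt\theta\,e^{-(\theta-1)y^2/2}$. This is at most $3n^{-3/4}$ for all $\theta\in[5,7]$, and at most $3n^{-9/8}$ for $\theta=7$. While the chain waits at $y$, the parameter reaches $7$ within $O(n^{2/3})$ steps and remains there. The chain therefore stays at $y$ until time $2n$ with probability $1-O(n^{-1/12})$.

The events $\{T_k\ge2n-k\}$, for $n\le k<2n$, are disjoint. Thus, for some $c'>0$ and all large $n$,

$$
1\ge\sum_{k=n}^{2n-1}\Pr(T_k\ge2n-k)\ge c'\,\frac{n^{1/16}}{\sqrt{\log n}},
$$

which is a contradiction. ∎
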